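# Good clusters are few, even when they overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daniely, Linial and Saks call a subset of a metric space a $\gamma$-cluster if the average distance to it from any outside point is at least $\gamma$ times the average distance to it from any member. They showed that for $\gamma>3$ these sets form a hierarchy and can be listed efficiently, and that the hierarchy breaks down at $\gamma=3$. We ask how many $\gamma$-clusters an $n$-point space can have.

The answer is $2n-1$ for $\gamma>3$, $\Theta(n^2)$ for $2<\gamma\le3$, $(\frac1{27}+o(1))n^3$ for $\gamma=2$, and $n^{\Theta(\log n)}$ for $1<\gamma<2$. We also determine, up to absolute constants, how the last exponent depends on $\gamma$. The computational threshold is $2$ as well. All $2$-clusters can be listed in time $O(n^4)$, whereas for every $\gamma<2$ finding one proper $\gamma$-cluster of at least a given size takes time $n^{\Omega(\log n)}$ under the Exponential Time Hypothesis.

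## 1 Introduction

A definition of a good cluster should be selective. If a data set has only a few subsets that satisfy it, we may hope to list them all and leave the choice among them to the user. The usual way to guarantee this is to make the definition so strict that any two clusters are disjoint or nested. But natural groups in data often overlap, and it is worth knowing how much overlap can be allowed before the list gets out of hand.

We study this for the clusters of Daniely, Linial and Saks [7], whose quality is measured by a single parameter $\gamma>1$. They proved that for $\gamma>3$ every cluster is a ball and the clusters form a hierarchy, which gives a polynomial time listing algorithm. Both properties fail at $\gamma=3$, and at $\gamma=5/2$ it is NP-hard to partition a space into clusters of a given minimum size. This might suggest that the clusters become unmanageable soon below $3$. We show that they remain few and easy to find down to $\gamma=2$, and no further.

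### 1.1 Counting Clusters in Metric Spaces

Throughout, a *space* is a finite metric space $(X,d)$ with a probability measure $P$ that is positive on every point. For nonempty $A\subseteq X$ let $\Delta(x,A)=E_{y\sim P}[d(x,y)\mid y\in A]$. A nonempty set $C\subseteq X$ is a **$\gamma$-cluster** if
$$\Delta(y,C)\ge\gamma\cdot\Delta(x,C)\qquad\text{for all }x\in C,\ y\notin C.$$
It is an **$(\alpha,\gamma)$-cluster** if also $P(C)\ge\alpha$. Let $N(n,\gamma)$ be the largest number of $\gamma$-clusters in an $n$-point space.

We adopt the following conventions.

- The singletons and $X$ itself are counted.
- Upper bounds hold for every $P$. All our constructions use the uniform measure.
- Adding a distant point destroys no cluster, so a construction may use fewer than $n$ points.
- The running times of our algorithms count arithmetic operations.

**Theorem 1.1.** *For fixed $\gamma$,*
$$N(n,\gamma)=\begin{cases}2n-1&\gamma>3,\\ \Theta(n^2)&2<\gamma\le3,\\ \left(\frac1{27}+o(1)\right)n^3&\gamma=2,\\ n^{\Theta(\log n)}&1<\gamma<2.\end{cases}$$
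*In the second range, $\lfloor n^2/4\rfloor\le N(n,\gamma)\le\binom{n+1}2$.*

In the last range one formula describes the dependence on both parameters. Put
$$\psi(\gamma)=\ln\frac1{\gamma(2-\gamma)}=-\ln\left(1-(\gamma-1)^2\right).$$

**Theorem 1.2.** *For $n\ge2$ and $1+n^{-1/500}\le\gamma<2$,*
$$N(n,\gamma)=n^{\Theta\left(1+\frac{\ln n}{\psi(\gamma)}\right)},$$
*with absolute implied constants. The upper bound holds for all $1<\gamma<2$.*

So as $\gamma$ approaches $2$ from below, the count becomes polynomial exactly when $2-\gamma\le n^{-\Omega(1)}$.

**Theorem 1.3.**

1. *All $2$-clusters of an $n$-point space can be listed deterministically in time $O(n^4)$.*
2. *For $1<\gamma<2$, all $\gamma$-clusters can be listed deterministically in time $n^{O(1+\ln n/\psi(\gamma))}$.*
3. *Assume the Exponential Time Hypothesis (ETH). There is a constant $c>0$ such that, for every fixed rational $1<\gamma<2$, no algorithm with running time $O\big(n^{c\ln n/\ln\frac2{2-\gamma}}\big)$ decides, given $X$ and $\alpha$, whether $X$ has an $(\alpha,\gamma)$-cluster other than $X$.*

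For $\gamma\ge3/2$ the exponents in parts 2 and 3 agree up to a constant factor independent of $\gamma$.

### 1.2 An overview

Section 2 treats $\gamma\ge2$. We grow a cluster greedily from two points that realize its diameter. Lemma 2.1 shows that if the procedure picks a wrong point, then three nonnegative quantities add up to at most $2-\gamma$, after scaling. For $\gamma>2$ this cannot happen. For $\gamma=2$ all three vanish, which forces the clusters with a given diametral pair to form a sunflower. A theorem of Frankl and Füredi then gives the constant $1/27$.

Section 3 treats $\gamma<2$. Just below $2$ the same three quantities are small, and we use this to finish the greedy procedure with a very short sample. The matching examples are the Lagrangian subspaces of a finite symplectic space, which also yield the hardness result. As an application, we show that the number of minimal $(\alpha,\gamma)$-clusters is bounded by a polynomial in $1/\alpha$, regardless of the size of the space, if and only if $\gamma\ge2$.

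Section 4 discusses earlier work and open questions.

## 2 Few Clusters – $\gamma$ is at least $2$

Write $r(C)=\max_{x\in C}\Delta(x,C)$. The triangle inequality gives
$$|\Delta(x,C)-\Delta(y,C)|\le d(x,y)\le\Delta(x,C)+\Delta(y,C),\tag{1}$$
so $\operatorname{diam}C\le2r(C)$. Distinct points $a,b\in C$ are a *diametral pair* of $C$ if $d(a,b)=\operatorname{diam}C$.

Fix distinct $a,b\in X$ and let $D=d(a,b)$. For $K\supseteq\{a,b\}$ define
$$Y(K)=\{y\in X\setminus K:\ d(y,z)\le D\text{ for all }z\in K\}.$$
The *pivot* of $K$ is the point $x\in\{a,b\}$ with the larger $\Delta(x,K)$. By (1), it satisfies $2\Delta(x,K)\ge D$.

The **chain of $a,b$** is the following increasing sequence of sets. Start with $K=\{a,b\}$. As long as $Y(K)\ne\emptyset$, add to $K$ a point of $Y(K)$ that is nearest to the current pivot. All ties are broken by a fixed order on $X$.

**Lemma 2.1.** *Let $C$ be a $\gamma$-cluster with diametral pair $a,b$, and let $\{a,b\}\subseteq K\subseteq C$. Let $x$ be the pivot of $K$, and put $A=C\setminus K$, $\mu=P(\cdot\mid C)$ and $g(y,z)=d(x,y)+d(x,z)-d(y,z)$. Define*
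$$\begin{aligned}
T_1(y)&=\mu(K)\big(2\Delta(x,K)-\Delta(y,K)\big),\\
T_2(y)&=\sum_{z\in A}\mu(z)\big(d(x,z)-d(x,y)\big),\\
T_3(y)&=\sum_{z\in A}\mu(z)\,g(y,z).
\end{aligned}$$
*Then $A\subseteq Y(K)$, and the following hold for $y\in Y(K)$.*

1. *$T_1(y)+T_2(y)+T_3(y)=2\Delta(x,C)-\Delta(y,C)$. If $y\notin C$, this is at most $(2-\gamma)r(C)$.*
2. *$T_1(y)\ge0$ and $T_3(y)\ge0$.*
3. *If $y$ is nearest to $x$ in $Y(K)$, then $T_2(y)\ge0$.*

**Proof.** We have $A\subseteq Y(K)$ because $C$ has diameter $D$. The three terms add up to $\sum_{z\in C}\mu(z)(2d(x,z)-d(y,z))$, which is the identity in part 1. The inequality follows from $\Delta(x,C)\le r(C)$ and $\Delta(y,C)\ge\gamma r(C)$. Part 2 holds since $\Delta(y,K)\le D\le2\Delta(x,K)$ and $g\ge0$. Part 3 follows from $A\subseteq Y(K)$. $\square$

**Corollary 2.2.** *If $\gamma>2$, a $\gamma$-cluster with diametral pair $a,b$ is the last set in the chain of $a,b$. Hence $N(n,\gamma)\le\binom n2+n$.*

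**Proof.** Since $(2-\gamma)r(C)<0$, Lemma 2.1 shows that the chain never adds a point outside $C$. It cannot stop at a proper subset $K$ of $C$, since $C\setminus K\subseteq Y(K)$. $\square$

At $\gamma=2$ the chain may leave $C$, but only in a very special configuration. Call $K$ *tight* if $\Delta(a,K)=\Delta(b,K)=D/2$ and every distance between $K$ and $Y(K)$ equals $D$. The **kernel** of $a,b$ is the first tight set in their chain, or the last set of the chain if none is tight.

**Lemma 2.3.** *Let $C$ be a $2$-cluster with diametral pair $a,b$, and let $K$ be their kernel. Then $K\subseteq C$. If $c\in C\setminus K$, then $K$ is tight,*
$$C=K\cup\{y\in Y(K):d(c,y)\le D\},\tag{2}$$
*and $d(c,y)=2D$ for every $y\in Y(K)\setminus C$.*

**Proof.** Let $K'\subseteq C$ be a set of the chain, with pivot $x$. Suppose that $y$ is nearest to $x$ in $Y(K')$ and that $y\notin C$. By Lemma 2.1, $T_1(y)=T_3(y)=0$, that is,
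$$2\Delta(x,K')=\Delta(y,K')=D,\qquad d(y,z)=d(y,x)+d(x,z)\ \text{ for all }z\in C\setminus K'.\tag{3}$$

We claim that $K'$ is tight. By (1) and the choice of the pivot, $\Delta(a,K')=\Delta(b,K')=D/2$. By (3), $y$ is at distance exactly $D$ from every point of $K'$, including $x$. Therefore all points of $Y(K')$ are at distance $D$ from $x$, and all are nearest to it. So (3) holds for every point of $Y(K')\setminus C$, and these points are at distance $D$ from all of $K'$. Finally, if $z\in C\setminus K'$, then $d(y,z)=2D$ by (3). Thus $D\ge d(z,w)\ge d(y,z)-d(y,w)=D$ for every $w\in K'$. This proves the claim.

The chain can therefore leave $C$ only from a tight set, and so $K\subseteq C$. If $c\in C\setminus K$, then $Y(K)\neq\emptyset$, so $K$ is not the last set and must be tight. Every $y\in Y(K)\setminus C$ is then nearest to the pivot, and (3) gives $d(c,y)=2D$. This implies (2). $\square$

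We need two facts on $3$-uniform hypergraphs. Frankl and Füredi [8] proved that the maximum number of triples on $n$ vertices with no copy of $F_5=\{abc,\,abe,\,cef\}$ is $(\frac1{27}+o(1))n^3$. Also, duplicating a vertex of a forbidden hypergraph changes its extremal number by only $o(n^3)$ (see [10, Section 2]). Hence the same asymptotic bound holds when we forbid
$$F=\{abc,\ abc',\ abe,\ cef,\ c'ef\}.$$

**Corollary 2.4.** $N(n,2)\le(\frac1{27}+o(1))n^3$.

**Proof.** A *frame* of a $2$-cluster $C$ is a triple in $C$ whose three distances all equal $\operatorname{diam}C$. By Lemma 2.3, a $2$-cluster without a frame is a singleton or a kernel. There are $O(n^2)$ of these.

Suppose that $abc$ and $abc'$ are frames of distinct $2$-clusters $C$ and $C'$. We claim that
$$d(c,c')=2d(a,b).\tag{4}$$
At least one of $C,C'$ differs from the kernel $K$ of $a,b$, so $K$ is tight. Since $\Delta(a,K)+\Delta(b,K)=D$, every $z\in K$ has $d(a,z)+d(z,b)=D$. Hence $c,c'\notin K$. If $c'$ were in $C$, then (2), applied to $c'$ in both clusters, would give $C=C'$. So $c'\in Y(K)\setminus C$, and Lemma 2.3 gives (4).

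In particular, distinct clusters have no frame in common. Choose one frame from each cluster that has one, and suppose that the chosen triples contain a copy of $F$. Applying (4) to its first three triples gives $d(c,c')=d(c,e)=2d(a,b)$. Applying it to the last two gives $d(c,c')=2d(e,f)=2d(c,e)$, a contradiction. $\square$

We can now prove Theorem 1.1 for $\gamma\ge2$.

- Let $\gamma=2$, and take the graph metric of a balanced complete tripartite graph. A triangle has average distance $2/3$ from its own vertices and $4/3$ from all others. This matches Corollary 2.4.
- Let $2<\gamma\le3$, and take a balanced complete bipartite graph. An edge has average distance $1/2$ from its ends and $3/2$ from all other vertices. The upper bound is Corollary 2.2.
- Let $\gamma>3$. Any two clusters are disjoint or nested [7, Lemma 3.1]. (For any $P$, this follows from (1), which puts every outside point at distance more than $\operatorname{diam}C$ from $C$.) Such a family has at most $2n-1$ members. Equality holds for the metric $d(i,j)=\gamma^{\max(i,j)}$, $i\ne j$, where all singletons and all initial segments of $\{1,\dots,n\}$ are clusters.

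### Algorithmic Aspects

The chain and the kernel $K$ of a pair can be computed in time $O(n^2)$. Join two points of $Y(K)$ if their distance is at most $D$. By Lemma 2.3, a $2$-cluster with this diametral pair is either $K$ or $K\cup A$ for a connected component $A$ of this graph.

Once $\Delta(\cdot,K)$ is known, testing $K\cup A$ takes time $O(n|A|)$. The components are disjoint, so all tests for one pair take time $O(n^2)$. Going over all pairs and adding the singletons proves part 1 of Theorem 1.3.

In particular, the NP-hardness at $\gamma=5/2$ in [7] comes entirely from fitting clusters together into a partition.

## 3 Many Clusters – $\gamma$ is below $2$

In this section $\gamma=1+\delta=2-\epsilon$ with $\delta,\epsilon>0$. A *threshold set* of a real function $f$ is a set of the form $\{f\le s\}$ or $\{f\ge s\}$. A function on at most $n$ points has $O(n)$ threshold sets.

We start with the standard sampling bound (compare [3, 7]).

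**Lemma 3.1.** *Let $t>8\ln(2n)/\delta^2$ be an integer. Every $\gamma$-cluster $C$ is a threshold set of $\frac1t\sum_{i=1}^td(\cdot,z_i)$ for some $z_1,\dots,z_t\in C$.*

**Proof.** This is clear for singletons. Otherwise draw the $z_i$ independently from $P(\cdot\mid C)$. For each $y$, the variable $d(y,z_i)$ ranges in an interval of length at most $2r(C)$. By Hoeffding's inequality, the average differs from $\Delta(y,C)$ by $\delta r(C)/2$ or more with probability at most $2e^{-t\delta^2/8}<1/n$. Take a sample for which this happens at no $y$. $\square$

This bound does not improve as $\gamma\to2$. To do better we first recover most of the cluster, and then use the following lemma.

**Lemma 3.2.** *Let $C$ be a $\gamma$-cluster with $\gamma>11/6$. If $K\subseteq C$ and $P(K)\ge\frac34P(C)$, then $C$ is a threshold set of $\Delta(\cdot,K)$.*

**Proof.** We may assume that $r=r(C)>0$. For $z\in C$ we have $\Delta(z,K)\le\frac43r$. For $y\notin C$ and $z\in C\setminus K$ we have $d(y,z)\le\Delta(y,K)+2r$. Hence $\gamma r\le\Delta(y,C)\le\Delta(y,K)+r/2$, and so $\Delta(y,K)>\frac43r$. $\square$

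**Proposition 3.3.** *If $\epsilon\le10^{-8}$, a list of sets that includes all $\gamma$-clusters can be produced in time $n^{O(1+\ln n/\ln(1/\epsilon))}$.*

**Proof.** Let $C$ be a $\gamma$-cluster with diametral pair $a,b$. For the analysis, scale the metric so that $r(C)=1$. Let $K$ be the last set in the chain of $a,b$ that is contained in $C$, and use the notation of Lemma 2.1.

If $\mu(K)\ge3/4$, then Lemma 3.2 recovers $C$ from $K$. So assume that $\mu(A)>1/4$. Then the chain continues with a point $y_0\notin C$, and Lemma 2.1 gives
$$0\le T_2(y_0)\le\epsilon,\qquad 2\Delta(x,C)\ge\Delta(y_0,C)\ge2-\epsilon.\tag{5}$$
Put $\eta=\sqrt\epsilon$, $\nu=P(\cdot\mid A)$ and
$$Z=\{y\in Y(K):d(x,y)\le d(x,y_0)+\eta\}.$$
The function $d(x,z)-d(x,y_0)$ is nonnegative on $A$, and by (5) its $\nu$-mean is at most $4\epsilon$. Markov's inequality gives $\nu(A\setminus Z)\le4\eta$.

For $y\in Z$ we have $-\eta\le T_2(y)\le\epsilon$. Part 1 of Lemma 2.1 now separates the members of $C$ in $Z$ from the other points of $Z$.

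- **(i)** If $y\in Z\setminus C$, then $T_1(y)+T_3(y)\le\epsilon+\eta\le2\eta$. Hence $T_1(y)<1/4$ and $E_{z\sim\nu}\,g(y,z)\le8\eta$.
- **(ii)** If $y\in Z\cap C$, then $\Delta(y,C)\le1$, so (5) gives $T_1(y)+T_3(y)\ge1-2\epsilon$. Hence $T_1(y)\ge1/4$ or $E_{z\sim\nu}\,g(y,z)\ge1/2$.

Draw $z_1,\dots,z_t$ independently from $\nu$, where $t=1280+\lceil64\ln(4n)/\ln(1/\epsilon)\rceil$. Let $\bar g(y)=\frac1t\sum_ig(y,z_i)$ and
$$K^*=K\cup\{y\in Z:T_1(y)\ge\tfrac14\}\cup\{y\in Z:\bar g(y)\ge\tfrac14\}.$$
Note that $0\le g(y,z)\le2d(x,z)\le4$ for $z\in A$.

By the Chernoff bound, an average of $t$ independent $[0,1]$-valued variables with mean at most $p$ reaches $s>p$ with probability at most $(ep/s)^{st}$. Apply this to $g/4$, with $p=2\eta$ and $s=1/16$. By (i), a given point outside $C$ enters $K^*$ with probability at most
$$(32e\eta)^{t/16}\le\epsilon^{t/64}\le\frac1{4n}.$$
So $K^*\subseteq C$ with probability at least $3/4$.

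By (ii) and Chebyshev's inequality, a given point of $Z\cap C$ is missing from $K^*$ with probability at most $64/t\le1/20$. Thus $E[\nu(A\setminus K^*)]\le4\eta+\frac1{20}<\frac1{16}$, and $\nu(A\setminus K^*)\le1/4$ with probability at least $3/4$. For some sample both events hold, and Lemma 3.2 recovers $C$ from $K^*$.

It is therefore enough to try all choices of the following data:

- the pair $a,b$, a set $K$ of its chain, and the points $z_1,\dots,z_t$;
- a threshold set $Z$ of $d(x,\cdot)$ on $Y(K)$;
- threshold sets of $\Delta(\cdot,K)$ and of $\bar g$ on $Z$, which together determine $K^*$;
- a threshold set of $\Delta(\cdot,K^*)$.

There are $n^{t+O(1)}$ choices. Enumerating them requires no knowledge of $r(C)$ or $\mu$. $\square$

The upper bound in Theorem 1.2 follows. If $\epsilon\le10^{-8}$, use Proposition 3.3 and $\psi(\gamma)\le\ln(1/\epsilon)$. Otherwise $\psi(\gamma)=O(\delta^2)$, and Lemma 3.1 suffices.

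For the lower bound, choose a prime $q$ with $1/\epsilon\le q\le2/\epsilon$. Equip $V=\mathbb F_q^h\times\mathbb F_q^h$ with the symplectic form
$$\omega\big((u,v),(u',v')\big)=u\cdot v'-v\cdot u'.$$
For $x\ne y$, let $d(x,y)=1$ if $\omega(x,y)=0$, and let $d(x,y)=\lambda$ otherwise. Here $\lambda$ is defined by
$$1+(\lambda-1)(1-1/q)=\gamma.$$
Since $\gamma\le2-1/q$, we have $1<\lambda\le2$, so $d$ is a metric.

A *Lagrangian* is an $h$-dimensional subspace on which $\omega$ vanishes. The graph $\{(u,Mu)\}$ of an $h\times h$ matrix $M$ is a Lagrangian exactly when $M$ is symmetric.

**Lemma 3.4.** *Every Lagrangian is a $\gamma$-cluster of $V$. Thus $V$ has $q^{2h}$ points and at least $q^{h(h+1)/2}$ $\gamma$-clusters of size $q^h$.*

**Proof.** Let $L$ be a Lagrangian. For $x\in L$ we have $\Delta(x,L)\le1$. Since $L$ is its own orthogonal complement, $\omega(y,\cdot)$ is a nonzero linear functional on $L$ for every $y\notin L$. It vanishes on a $1/q$ fraction of $L$, so $\Delta(y,L)=\gamma$. $\square$

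When $\gamma$ is close to $1$, a random metric does better. The following first moment estimate is proved in the appendix.

**Lemma 3.5.** *There is an absolute constant $\delta_0>0$ such that $N(n,1+\delta)\ge n^{\ln n/(4500\delta^2)}$ whenever $n^{-1/500}\le\delta\le\delta_0$.*

Since $\psi(\gamma)\ge\delta^2$, this gives the lower bound of Theorem 1.2 for $\delta\le\delta_0$. For $\delta>\delta_0$ we have $\ln q\le\psi(\gamma)+\ln4=O(\psi(\gamma))$. If $n<q^2$, the singletons already give the required bound. Otherwise take $h=\lfloor\ln n/(2\ln q)\rfloor$ in Lemma 3.4, which yields
$$N(n,\gamma)\ge n^{h/4}\ge n^{\ln n/(16\ln q)}.$$
This completes the proofs of Theorems 1.1 and 1.2.

There is also a bound that does not involve $n$. As in [7], an $(\alpha,\gamma)$-cluster is *minimal* if no proper subset of it is an $(\alpha,\gamma)$-cluster. Some such restriction is needed, since the initial segments in Section 2 give about $n/2$ clusters of measure at least $1/2$.

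**Corollary 3.6.** *There is an absolute constant $c$ such that for $\gamma\ge2$ and $\alpha\le1/2$, every space has at most $\alpha^{-c}$ minimal $(\alpha,\gamma)$-clusters. For every fixed $1<\gamma<2$ there are spaces with $(1/\alpha)^{\Omega(\log(1/\alpha))}$ of them, for arbitrarily small $\alpha$.*

The idea is to pass to a sample of $\mathrm{poly}(1/\alpha)$ points. Sampling pushes $\gamma$ below $2$, but by so little that Theorem 1.2 still gives a polynomial bound. The details are in the appendix.

**Note 3.7.** One may prefer to exclude $x$ from the average $\Delta(x,C)$. This strictly increases the inside averages when $|C|\ge2$. A $\gamma$-cluster in that sense is therefore a $\gamma'$-cluster in ours for some $\gamma'>\gamma$. All our upper bounds persist, and the count at $\gamma=2$ becomes $O(n^2)$. Lemma 3.4 is unaffected, so the threshold stays at $2$.

### Algorithmic Aspects

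Lemma 3.1 and Proposition 3.3 give explicit lists of candidates, each of which can be tested in time $O(n^2)$. This proves part 2 of Theorem 1.3.

For part 3 we delete a few points from $V$, so that a Lagrangian survives exactly when a given formula is satisfiable. The next lemma shows that no other large clusters can appear.

**Lemma 3.8.** *Fix $\gamma$ and $q$, and let $h$ be sufficiently large. Let $X\subseteq V$ omit at most $(h+1)q^h$ points. Then the $\gamma$-clusters $C\ne X$ of $X$ with $|C|\ge q^h$ are exactly the Lagrangians contained in $X$.*

The proof and the reduction are given in the appendix.

## 4 Conclusion

### 4.1 Relation to other work

**Clusters and clusterings.** The definitions and the range $\gamma>3$ are due to [7]. That paper also studies $(\alpha,\gamma)$-*clusterings*, which are partitions in which each point prefers its own part by a factor $\gamma$. It bounds their number in terms of $\alpha$ and $\gamma$ alone, and Corollary 3.6 is a counterpart for single clusters. Later work, such as [2], concerns partitions. We know of no earlier polynomial bound or polynomial time listing algorithm for $\gamma$-clusters of unrestricted size with $\gamma\le3$.

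**Communities in graphs.** Mishra, Schreiber, Stanton and Tarjan [11] introduced an analogous notion for graphs, in which members have many neighbors in the set and outsiders have few. Arora, Ge, Sachdeva and Schoenebeck [3] list such sets in quasi-polynomial time, and Lemma 3.1 is their argument in a metric setting.

Balcan, Borgs, Braverman, Chayes and Teng [4] showed that random graphs have $n^{\Omega(\log n)}$ such sets in expectation when the gap is a small constant. Lemma 3.5 follows their approach, with slightly dense sets in place of cliques. The scheme of finding a rough approximation and then cleaning it also appears in [4].

The closest work to our lower bounds is by Rubinstein [12]. He proved an $n^{\tilde\Omega(\log n)}$ bound under ETH for a gap version of community detection. With distances $1$ and $2$, his graphs already have superpolynomially many $\gamma$-clusters for every fixed $\gamma<2$. Like his reduction, ours packs about $\sqrt m$ variables into each point, an idea from birthday repetition [1]. For our exact problem, the symplectic construction loses no lower-order factors in the exponent and gives the optimal dependence on $2-\gamma$.

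**Weak hierarchies.** Bandelt and Dress [5] studied families in which the intersection of any three members equals the intersection of two of them. Each member is then determined by two points, which gives the same bound as Corollary 2.2.

Our clusters need not form such a family. Take a triangle $x_1x_2x_3$ with sides of length $3$, join a new point $m_{ij}$ to $x_i$ and $x_j$ by edges of length $2$, and use the path metric. The three sets $\{x_i,m_{ij},x_j\}$ are $\frac{11}5$-clusters. They meet pairwise but have no common point.

### 4.2 Future Work and Open Questions

1. For $2<\gamma\le3$ our bounds differ asymptotically by a factor of $2$. Is $N(n,\gamma)=(\frac14+o(1))n^2$ throughout this range?
2. What is the best exponent in Corollary 3.6? The tripartite example shows that it is at least $3$.
3. As $\gamma\to1$, listing all clusters requires an exponent of order $\ln n/(\gamma-1)^2$. Does finding a single one require it too?

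## A Proofs omitted from the text

**Proof** (of Lemma 3.5). The assumptions give $n\ge\delta_0^{-500}$. By choosing $\delta_0$ small we may therefore assume that $n$ is large and that $\tau:=3\delta\le1/576$. Let $k=\lceil\ln(2n)/(50\tau^2)\rceil$. Then $2\le k\le n^{1/200}$.

Give each pair of points an independent uniform sign $W_{xy}$, and put $d(x,y)=3-W_{xy}\in\{2,4\}$. This is a metric. For a fixed $k$-set $C$, consider two independent events.

- $\mathcal O$: every $y\notin C$ has $\sum_{z\in C}W_{yz}\le10\tau k$.
- $\mathcal I$: every $x\in C$ has $11\tau(k-1)\le\sum_{z\in C\setminus\{x\}}W_{xz}\le13\tau(k-1)$.

If both hold, then $C$ is a $(1+\delta)$-cluster, since $\frac{3-10\tau}{3-11\tau}\ge1+\frac\tau3$. By Hoeffding's inequality, $\Pr(\mathcal O)\ge1-ne^{-50\tau^2k}\ge1/2$.

To estimate $\Pr(\mathcal I)$, let $\Pr'$ be the law under which the signs inside $C$ are independent with mean $\theta=12\tau$. Hoeffding's inequality gives
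$${\Pr}'(\mathcal I)\ge1-2ke^{-\tau^2(k-1)/2}\ge1-4k(2n)^{-1/100}\ge\tfrac12.$$
The density of $\Pr'$ with respect to $\Pr$ is the product of $1+\theta W_{xz}$ over the pairs in $C$. We have $\ln(1+s)\le s-s^2/2+s^3/3$ for $s>-1$. So on $\mathcal I$ the logarithm of this density is at most
$$\binom k2\left(13\tau\theta-\frac{\theta^2}2+\frac{\theta^3}3\right)\le85\tau^2\binom k2\le0.85\,k\ln(2n).$$
Hence $\Pr(\mathcal I)\ge\frac12(2n)^{-0.85k}$. The expected number of $(1+\delta)$-clusters is therefore at least
$$\tfrac14(n/k)^k(2n)^{-0.85k}\ge n^{k/10}.$$
Finally, $k\ge\ln n/(450\delta^2)$. $\square$

**Proof** (of Corollary 3.6). For the second statement take $\alpha=q^{-h}$ in Lemma 3.4. The Lagrangians have measure exactly $\alpha$, so they are minimal, and there are at least $\alpha^{-(h+1)/2}$ of them.

For the first statement we bound the size of any family of pairwise incomparable $(\alpha,2)$-clusters. Such a family remains one when $\alpha$ is decreased, so we may assume that $\alpha$ is below a suitable absolute constant.

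We first show that any two members $C,C'$ have a symmetric difference of measure more than $\alpha/5$. Suppose not. Let $K=C\cap C'$, which is nonempty, and assume that $r(C')\le r(C)=r$. Here $r>0$, since the sets intersect and are incomparable. Both sets have diameter at most $2r$, so for every $y$ both $\Delta(y,C)$ and $\Delta(y,C')$ are within $2r/5$ of $\Delta(y,K)$. For $y\in C'\setminus C$ this gives
$$2r\le\Delta(y,C)\le\Delta(y,C')+\tfrac45r\le\tfrac95r,$$
a contradiction.

Let $m=\lceil\alpha^{-4}\rceil$ and $B=N(m,2-3\alpha)$. Since $\psi(2-3\alpha)\ge\ln\frac1{6\alpha}$, Theorem 1.2 gives $B\le\alpha^{-O(1)}$. Suppose that the family has more than $B$ members, and keep exactly $B+1$ of them. Draw $z_1,\dots,z_m$ independently from $P$, and consider the following events.

- For each member $C$, at least $\alpha m/2$ of the samples lie in $C$.
- For each member $C$ and each $j$, the average of $d(z_j,z_i)$ over the indices $i\ne j$ with $z_i\in C$ is within $\alpha r(C)$ of $\Delta(z_j,C)$.
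- For each two members, some sample lies in their symmetric difference.

Each event fails with probability $e^{-\Omega(1/\alpha)}$. For the second kind, condition on $z_j$ and on which other samples lie in $C$, and apply Hoeffding's inequality. There are only $\alpha^{-O(1)}$ events, so some sample satisfies them all.

Regard this sample as a space with its empirical measure. The trace of a member $C$ has inside averages at most $(1+\alpha)r(C)$, because including the term $i=j$ only lowers them. Its outside averages are at least $(2-\alpha)r(C)$. So the traces are $B+1$ distinct $(2-3\alpha)$-clusters in a space of at most $m$ points. This contradicts the definition of $B$. $\square$

**Proof** (of Lemma 3.8). A Lagrangian contained in $X$ is a $\gamma$-cluster by Lemma 3.4, and it is smaller than $X$. Conversely, let $C\ne X$ be a $\gamma$-cluster with $|C|\ge q^h$. All $o(1)$ terms refer to $h\to\infty$ and are uniform in $X$ and $C$.

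For $y\in V$ and a uniformly random $z\in C$, put
$$\phi(y)=\Pr\big(\omega(y,z)\ne0\big),\qquad f(y)=E\,e^{2\pi i\,\omega(y,z)/q}.$$
Orthogonality of characters gives
$$1-\phi(y)=\frac1q\sum_{s\in\mathbb F_q}f(sy),\qquad\sum_{y\in V}|f(y)|^2=\frac{|V|}{|C|}\le q^h.\tag{6}$$

We claim that some $y\in X\setminus C$ has $\phi(y)\le1-1/q+o(1)$. By (6), we have $|f|\le1/h$ outside a set of at most $h^2q^h$ points. Hence $\phi\le1-1/q+1/h$ outside a set of at most $h^2q^{h+1}$ points. If $X\setminus C$ is larger than this, the claim follows. Otherwise $|C|=(1-o(1))|V|$, and the claim follows from the bound $\phi(y)\le(1-1/q)|V|/|C|$, which holds for all $y$.

For this $y$ we have $\Delta(y,C)=1+(\lambda-1)\phi(y)\le\gamma+o(1)$. So every $x\in C$ satisfies
$$1-\frac1{|C|}+(\lambda-1)\phi(x)=\Delta(x,C)\le1+o(1).$$
Therefore $\beta:=\max_{x\in C}\phi(x)=o(1)$.

Let $U=\{y\in V:\phi(y)\le5\beta\}$. On $U$ we have $|f|\ge1-10\beta$, so (6) gives $|U|<2q^h\le2|C|$. The function $\phi$ is even and subadditive. Consequently, if $v$ is a signed sum of at most four elements of $C$, then $C$ and $C+v$ both lie in $U$. They must intersect, and so $v\in H:=C-C$.

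It follows that $H+H\subseteq H$ and $C\subseteq H\subseteq U$. As $q$ is prime, $H$ is a subspace. Its size is a power of $q$ in $[q^h,2q^h)$, so $C=H$ and $\dim C=h$. For a subspace $C$, the function $\phi$ takes only the values $0$ and $1-1/q$. Hence $\beta=0$, and $C$ is a Lagrangian. $\square$

**Proof** (of Theorem 1.3, part 3). Consider CNF formulas on $m$ variables in which each clause has at most three literals and each variable occurs in at most three clauses. By the sparsification lemma [9] (see also [6]) and the usual splitting of variables, ETH gives a constant $s_0>0$ such that their satisfiability cannot be decided in time $O(2^{s_0m})$. Take such a formula, with $m$ large in terms of $\gamma$.

Put $w=\lfloor\log_2q\rfloor$ and $\ell=\lceil\sqrt{m/w}\rceil$. Divide the variables into $\ell$ groups of size at most $\ell w$, indexed by a set $I$. A clause *meets* a group if it contains one of its variables. Each clause shares a group with fewer than $9\ell w$ other clauses. So we can greedily color the clauses with $9\ell w$ colors in such a way that no two clauses of one color meet the same group.

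Name the colors $(j,s)$, where $s\in[w]$ and $j$ ranges over a set $J$ of size $9\ell$ that is disjoint from $I$. Let $h=10\ell$, and index the coordinates of $\mathbb F_q^h$ by $I\cup J$. Fix a map $\sigma$ from $\mathbb F_q$ onto the set of subsets of $[w]$. Define sets $S_p\subseteq\mathbb F_q^h$, for $p\in I\cup J$, as follows.

- For $i\in I$, a vector $v$ is in $S_i$ if some assignment to group $i$ makes a literal true in every clause that meets group $i$ and has a color $(j,s)$ with $s\in\sigma(v_j)$.
- For $j\in J$, a vector $v$ is in $S_j$ if, for every $s$, every clause of color $(j,s)$ meets some group $i$ with $s\in\sigma(v_i)$.

Write $e_p$ for the standard basis vectors.

**Claim.** *The formula is satisfiable if and only if some symmetric matrix $M$ has $Me_p\in S_p$ for all $p$.*

Given a satisfying assignment, choose $M_{ij}=M_{ji}$, for $i\in I$ and $j\in J$, so that $s\in\sigma(M_{ij})$ exactly when group $i$ supplies a true literal to a clause of color $(j,s)$. Set all other entries to $0$. Then $Me_i\in S_i$, because at most one clause of each color meets group $i$. Also $Me_j\in S_j$, because every clause is satisfied.

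Conversely, given $M$, combine the assignments that witness $Me_i\in S_i$ for $i\in I$. Since $Me_j\in S_j$, a clause of color $(j,s)$ meets a group $i$ with $s\in\sigma(M_{ij})=\sigma(M_{ji})$. The assignment to that group satisfies it. This proves the claim.

Obtain $X$ from $V$ by deleting all points $(0,v)$ with $v\ne0$ and all points $(e_p,v)$ with $v\notin S_p$. At most $(h+1)q^h$ points are deleted, and the construction takes time $q^{O(h)}=2^{o(m)}$. A Lagrangian that avoids the points of the first kind is the graph of a symmetric matrix. By the Claim, $X$ contains a Lagrangian exactly when the formula is satisfiable. By Lemma 3.8, this happens exactly when $X$ has an $(\alpha,\gamma)$-cluster other than $X$, where $\alpha=q^h/|X|$.

Finally, $n=|X|\le q^{20\ell}$ and $q\le2/(2-\gamma)$, so
$$\frac{\ln^2n}{\ln\frac2{2-\gamma}}\le400\,\ell^2\ln q\le3200\,m.$$
An algorithm as in the theorem would therefore decide satisfiability in time $O(e^{3200cm})+2^{o(m)}$. This contradicts ETH once $c$ is small enough in terms of $s_0$. $\square$
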